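# Full Smeariness on Closed Surfaces, and Two Smeary Directions from Nonzero Euler Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fréchet mean is smeary in a direction if the Fréchet function grows more slowly than quadratically in it. Tran, Eltzner and Huckemann conjectured that every compact space carries a smeary distribution, and they obtained a smeary direction under curvature assumptions. We ask how many such directions are available whatever the metric. We show that every closed Riemannian surface carries a distribution with a unique mean that is smeary in all directions. Every closed Riemannian manifold with nonzero Euler characteristic carries one that is smeary in at least two. In these directions the sample mean has the exact rate $n^{-1/(2r+2)}$, where $r>0$ is any sufficiently small number. The number two is optimal: in every dimension at least three there is an open set of metrics on the sphere for which no distribution has three smeary directions.

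## 1 Introduction

Inference for Fréchet means on manifolds usually rests on a central limit theorem with rate $n^{-1/2}$, which requires a nondegenerate Hessian of the Fréchet function, e.g. Bhattacharya and Patrangenaru (2005). When the Hessian degenerates, slower, *smeary* rates appear. They were found on the circle by Hotz and Huckemann (2015) and on round spheres by Eltzner and Huckemann (2019) and Eltzner (2022). In these examples the whole Hessian vanishes. Pal (2026) separates this *full* smeariness from *directional* smeariness by support thresholds on spheres. All of these constructions use the symmetry of a particular metric. For general spaces, Tran, Eltzner and Huckemann (2021) proposed the following.

**Conjecture.** Every compact space carries a smeary distribution.

They obtained directional smeariness when an upper curvature bound is attained on a simply connected geodesic submanifold of constant curvature. They regard this as a first step, and their theorem on finite sample smeariness assumes power smeariness, which is a form of full smeariness.

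Here we study the step beyond one direction, for arbitrary smooth metrics on closed manifolds. If the Euler characteristic is nonzero, there is a distribution with at least two smeary directions (Theorem 7). Every closed surface, including every torus and Klein bottle, carries a fully smeary distribution (Theorem 8). Near a thin ellipsoid of dimension at least three there is never a third direction (Theorem 10). Thus compactness guarantees full smeariness precisely in dimensions one and two, and on an even-dimensional sphere it guarantees exactly two smeary directions.

Our distributions have an atom at the mean, whose location is not prescribed. We determine the order of growth of the Fréchet function but do not prescribe its leading term. Whether two directions always occur in dimension at least three when the Euler characteristic vanishes is left open.

Two ingredients are borrowed. Mass near the cut locus lowers the Hessian, as observed by Hotz and Huckemann (2015) and, on general manifolds, by Hotz, Le and Wood (2024). An atom at the mean can balance this loss, as in Eltzner and Huckemann (2019) and Tran et al. (2021). We use topology to find a point where the balance is exact in two directions at once. A different topological obstruction, which yields nonunique means, is due to Huckemann and Lytchak (2026).

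## 2 Assumptions, Notation and Definitions

Throughout, $M$ is a smooth, connected, compact Riemannian manifold without boundary, of dimension $m\ge2$ and with distance $d$. A *segment* is a minimizing geodesic. For independent copies $X_1,X_2,\dots$ of a random variable $X$ on $M$, put
$$F(p)=\mathbb E[d(p,X)^2],\qquad F_n(p)=\frac1n\sum_{j=1}^n d(p,X_j)^2,\qquad e(p)=F(p)-\min F .$$
Let $\mu$ be a minimizer of $F$, $\hat\mu_n$ a measurable minimizer of $F_n$, and $\hat x_n=\log_\mu\hat\mu_n$ a shortest preimage of it in $T_\mu M$. The *modulation* is $\mathfrak m_n=n\,\mathbb E|\hat x_n|^2/F(\mu)$. The letters $c,C$ denote positive constants.

**Definition 1.** Let $r>0$ and $k\ge1$. We call $X$ *$r$-smeary in $k$ directions* if $\mu$ is unique and there is a positive semidefinite quadratic form $H$ with $k$-dimensional kernel such that, for small $x\in T_\mu M$,
$$e(\exp_\mu x)=H(x)+O(|x|^{r+2}),\qquad e(\exp_\mu x)\ge c\,\big(H(x)+|x|^{r+2}\big).$$
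For $k=m$ we call $X$ *fully $r$-smeary*. We call $X$ *regular* if $\mathbb P\{X\in\operatorname{Cut}(\mu)\}=0$ and $\operatorname{Cov}[\log_\mu X]$ is nonsingular.

The $r$-power smeary variables of Tran et al. (2021) are the fully $r$-smeary ones whose leading term is $\sum T_j|x_j|^{r+2}$ in some orthonormal basis.

Since $d(\cdot,y)^2$ is Lipschitz uniformly in $y$, we have
$$\mathbb E\sup_{d(p,\mu)\le t}\big|(F_n-F)(p)-(F_n-F)(\mu)\big|\le Ct/\sqrt n, \tag{1}$$
see van der Vaart (1998, proof of Corollary 5.53).

**Lemma 2.** Let $X$ be regular and $r$-smeary in $k$ directions, and let $t_n=n^{-1/(2r+2)}$. Then $\hat x_n/t_n$ is tight, and $\liminf_n\mathbb P\{\langle\hat x_n,v\rangle\ge t_n/4\}>0$ for every unit vector $v\in\ker H$. In particular $\mathfrak m_n\to\infty$.

*Proof.* Tightness of $h_n=\hat x_n/t_n$ follows from consistency, (1) and the rate theorem in van der Vaart (1998, Theorem 5.52). Put $G_n=n^{-1/2}\sum_j\log_\mu X_j$. By Lemma 19.31 there, for every tight sequence $h$,
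$$t_n^{-r-2}\big(F_n(\exp_\mu t_nh)-F_n(\mu)\big)=t_n^{-r-2}e(\exp_\mu t_nh)-2\langle G_n,h\rangle+o_P(1).$$
Comparing $h_n$ with $v$ gives
$$c\,t_n^{-r}H(h_n)+c|h_n|^{r+2}-2\langle G_n,h_n\rangle\le C-2\langle G_n,v\rangle+o_P(1).$$
Hence $H(h_n)\to0$ in probability, and we may replace $G_n$ by its projection $G_n'$ onto $\ker H$. The event $|G_n'-Cv|\le\eta$ has positive limiting probability. On it,
$$2C\langle v,h_n\rangle\ge C-2\eta-2\eta|h_n|+c|h_n|^{r+2}-o_P(1),$$
which is at least $3C/4-o_P(1)$ if $\eta$ is small. ∎

We use four known facts. A cut point $z$ of $\mu$ is a *cleave point* if exactly two segments join $\mu$ to $z$, and $z$ is conjugate to $\mu$ along neither.

- **(F1)** The cut points that are not cleave points have $(m-1)$-dimensional Hausdorff measure zero (Hebda 1987).
- **(F2)** If the first conjugate vectors have constant multiplicity $k$ over an open set of directions, they form a smooth hypersurface of $T_\mu M$. For $k\ge2$ the kernel of $d\exp_\mu$ is tangent to it (Warner 1965).
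- **(F3)** On a closed surface other than the sphere, $\operatorname{Cut}(\mu)$ is a local tree. Its cyclic part is a finite graph without vertices of degree one, whose complement is an open disc (Myers 1936; Shiohama and Tanaka 1996; see also Itoh and Vîlcu 2011).
- **(F4)** For a semiconcave function of $n$ variables, the points where the superdifferential has dimension at least $k$ form a set of Hausdorff dimension at most $n-k$ (Alberti, Ambrosio and Cannarsa 1992).

## 3 Cut Points Beget Smeary Directions

In this section $\mu$ is any point of $M$. For a finite measure $Q$ put
$$f_Q(x)=\int\big(d(\exp_\mu x,y)^2-d(\mu,y)^2\big)\,dQ(y),\qquad |x|\le\operatorname{diam}M .$$

**Definition 3.** Let $B$ be a positive semidefinite quadratic form of trace one on $T_\mu M$. A *block at $\mu$ with form $B$* is a measurable family of measures $Q_t$, $0<t\le t_0\le1$, of mass $O(t)$ and not charging $\operatorname{Cut}(\mu)$, such that
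$$f_{Q_t}(x)=-B_t(x)+O(|x|^3/t)\quad\text{with quadratic forms }B_t=B+O(t). \tag{2}$$

Since $f_{Q_t}(x)=O(t|x|)$, it suffices to check (2) for $|x|\le\eta t$ with some fixed $\eta>0$. An additional term $-2\langle l_t,x\rangle$ with $l_t=O(t)$ is harmless: it is cancelled by an atom of mass $Ct$ at $\exp_\mu(-l_t/(Ct))$, with $C$ large. Finally, we always add to $Q_t$ the mass $t$, spread uniformly over the directions of a fixed small sphere about $\mu$. This preserves (2) and makes all random variables constructed from blocks regular.

For $0<r\le1/2$ and $0<\rho\le t_0$ we mix the scales of a block by setting
$$\psi(s)=\min\{1,(s/\rho)^r\},\qquad Q^*=\int_0^\rho Q_t\,d\psi(t),\qquad B^*=\int_0^\rho B_t\,d\psi(t)=B+O(\rho).$$

**Lemma 4.** Write $\psi=\psi(|x|)$.

(a) Every block satisfies $f_{Q^*}(x)+(1-\psi)B^*(x)=O(r+\rho)\,\psi|x|^2$.

(b) Let $Q$ be a finite measure and $\bar B$ a quadratic form with
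$$\operatorname{tr}\bar B\ge\tfrac12,\qquad |f_Q(x)+(1-\psi)\bar B(x)|\le\frac{\psi|x|^2}{4m}. \tag{3}$$
If the largest eigenvalue $b$ of $\bar B$ has multiplicity $k$, then the normalization of $Q+b\delta_\mu$ has mean $\mu$ and is $r$-smeary in $k$ directions.

*Proof.* (a) Put $s=|x|$. Using the mass bound for $t\le s$ and (2) for $t>s$, we get
$$f_{Q_t}(x)+B_t(x)-\mathbf 1_{\{t\le s\}}B(x)=O\big(s^2\min\{t/s,s/t\}\big).$$
Integrate this against $d\psi(t)$, and note that
$$\int_0^\rho\min\{t/s,s/t\}\,d\psi(t)\le\Big(\frac r{1+r}+\frac r{1-r}\Big)\psi(s).$$

(b) We have $b\ge1/(2m)$, and $H(x)=b|x|^2-\bar B(x)$ is positive semidefinite with $k$-dimensional kernel. Whenever $d(\mu,\exp_\mu x)=|x|$, the value $f_{Q+b\delta_\mu}(x)$ differs from $(1-\psi)H(x)+b\psi|x|^2$ by at most $b\psi|x|^2/2$. This gives uniqueness of the mean and both estimates of Definition 1. ∎

Given blocks with uniform constants, all convex combinations of the pairs $(Q^*,B^*)$ satisfy (3) once $r$ and $\rho$ are small. Our task is therefore to find a combination whose largest eigenvalue is multiple. There are two sources of blocks.

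**Lemma 5.** Let $z=\exp_\mu u_1=\exp_\mu u_2$ be a cleave point, where $u_1,u_2$ are the two minimizing vectors. Then there is a block at $\mu$ with form
$$B(x)=\langle u_1-u_2,x\rangle^2/|u_1-u_2|^2 .$$
It extends to blocks at all nearby base points, with uniform constants and with $B_t$ continuous in the base point.

*Proof.* Near $(\mu,z)$ we have $d^2=\min\{c_1,c_2\}$, with smooth functions $c_i$ belonging to the two segments. Their gradients in the second variable differ. So there is a smooth curve $y(s)$ through $z$ with $(c_1-c_2)(\mu,y(s))=s$, and $y(s)\notin\operatorname{Cut}(\mu)$ for small $s\ne0$. Let $Q_t$ be the image of Lebesgue measure on $[-t,t]$.

For small $x$, the function $s\mapsto(c_1-c_2)(\exp_\mu x,y(s))$ is increasing and vanishes at $s(x)=2\langle u_1-u_2,x\rangle+O(|x|^2)$. Hence, for $|x|\le\eta t$,
$$\int d(\exp_\mu x,y)^2dQ_t(y)=\int_{-t}^0c_1\,ds+\int_0^tc_2\,ds+\int_0^{s(x)}(c_1-c_2)\,ds .$$
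The $x$-derivatives of the first two terms are $O(t)$. The third term is $-2\langle u_1-u_2,x\rangle^2+O(|x|^3)$. Cancel the linear term and divide by $2|u_1-u_2|^2$. By the implicit function theorem, all choices can be made smoothly in the base point. ∎

**Lemma 6.** If $\mu$ has no cleave point, then for a dense set of unit vectors $u$ there is a block at $\mu$ whose form satisfies $B(u)=0$.

*Proof.* By (F1), $\operatorname{Cut}(\mu)$ has $(m-1)$-dimensional measure zero. The tangent cut locus is a continuous graph over the unit sphere, so $\exp_\mu$ cannot be a local diffeomorphism at any of its points. It therefore equals the first conjugate locus.

The multiplicity $k$ is upper semicontinuous, hence locally constant on a dense open set of directions. Take $u$ in this set. The kernel of $d\exp_\mu$ is tangent to the hypersurface in (F2). This also holds for $k=1$, since otherwise the image would have positive measure. By the constant rank theorem, the geodesic $\gamma(s)=\exp_\mu su$, up to its cut time $2\ell$, lies in a smooth $k$-parameter family of segments with the same endpoints.

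Put $y_t=\gamma(2\ell-t)$, $a_0=\gamma(\ell)$ and
$$S(a,x,t)=\frac{d(\exp_\mu x,a)^2}{\ell}+\frac{d(a,y_t)^2}{\ell-t}-(2\ell-t).$$
Then $\min_{a\in M}S=f_{\delta_{y_t}}(x)/(2\ell-t)$ and $S(a_0,0,t)=0$. The function $S$ is smooth near $(a_0,0,0)$. The nonnegative function $S(\cdot,0,0)$ vanishes on a $k$-dimensional manifold of midpoints, and its Hessian at $a_0$ has nullity $k$. By the Morse–Bott lemma it equals a singular quadratic form $A_0\ge0$ in suitable coordinates $\alpha$ centred at $a_0$.

For every $a\in M$ and almost every small $t$, the first variation formula gives $\partial_tS=|v-\gamma'(2\ell-t)|^2$. Here $v$ is the final velocity of a segment from $a$ to $y_t$, traversed in time $\ell-t$. Since the exponential map is Lipschitz on bounded sets,
$$S(a,0,t)\ge S(a,0,0)+ct\,d(a,a_0)^2. \tag{4}$$
Also $S(a,x,t)-S(a_0,x,t)\ge S(a,0,t)-C|x|\,d(a,a_0)$, by smoothness for $a$ near $a_0$ and by the Lipschitz bound in $x$ elsewhere. Hence every minimizer $a$ satisfies $d(a,a_0)=O(|x|/t)$. In the chart,
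$$S=-2\langle u,x\rangle+D(x)+2\langle Rx,\alpha\rangle+A_t(\alpha)+O\big(t|\alpha|^3+|x|(|\alpha|+|x|)^2\big).$$
Here $D$ is a quadratic form, and $R$ is invertible because $a_0$ is not conjugate to $\mu$. Moreover $A_t=A_0+tW_t$, where $W_t$ is smooth in $t$ and $W_t\ge c$ by (4). The quadratic polynomial above is also minimized at a point $\alpha=O(|x|/t)$. So for $|x|\le\eta t$,
$$t\min_aS=-2t\langle u,x\rangle+tD(x)-\langle tA_t^{-1}Rx,Rx\rangle+O(|x|^3/t).$$
Block inversion along $\ker A_0$ and its complement gives $tA_t^{-1}=\Pi+O(t)$ with $\Pi\ge0$ and $\Pi\neq0$. Thus a multiple of $t\delta_{y_t}$ yields a block. Its form vanishes at $u$, because $f_{\delta_{y_t}}(su)=s^2-2s(2\ell-t)$ for small $s$. ∎

## 4 Nonzero Euler Characteristic Begets a Second Direction

**Theorem 7.** If $\chi(M)\ne0$, then for every sufficiently small $r>0$ there is a regular random variable on $M$ that is $r$-smeary in at least two directions.

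*Proof.* Suppose first that every point has a cleave point. Cover $M$ by finitely many neighbourhoods from Lemma 5, and combine their pairs $(Q^*,B^*)$ with a partition of unity. For small $r$ and $\rho$, this gives at every $\mu$ a pair $(Q_\mu,\bar B_\mu)$ satisfying (3), with $\bar B_\mu$ continuous in $\mu$. If the largest eigenvalue were simple everywhere, its eigenspaces would form a line field on $M$. This would force $\chi(M)=0$. So Lemma 4(b) applies somewhere with $k\ge2$.

Now suppose that some $\mu$ has no cleave point. A block form vanishing at $u_j$ satisfies $B_j(u)\le|u-u_j|^2$. By Lemma 6 there are therefore finitely many blocks at $\mu$ such that the sets $\{u:B_j(u)<1/(4m)\}$ cover the unit sphere. Let $a_j$ be a subordinate partition of unity, and put
$$\beta(u)=\sum_ja_j(u)B_j^*\in\mathcal K:=\operatorname{conv}\{B_j^*\}.$$
For small $r$ and $\rho$, every form in $\mathcal K$ belongs to a pair satisfying (3), and the form $\beta(u)$ takes a value below $1/(2m)$ at $u$.

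Suppose that the largest eigenvalue were simple throughout $\mathcal K$. Since $\mathcal K$ is convex, it would have a continuous unit eigenvector $\nu(\bar B)$. By Brouwer's theorem there would be a form with $\bar B=\beta(\nu(\bar B))$. Its largest eigenvalue would be below $1/(2m)$, contradicting $\operatorname{tr}\bar B\ge1/2$. So Lemma 4(b) again applies with $k\ge2$. ∎

## 5 Full Smeariness on Surfaces

**Theorem 8.** On every closed Riemannian surface, for every sufficiently small $r>0$, there is a regular and fully $r$-smeary random variable.

By Theorem 7 we may assume that $M$ is a torus or a Klein bottle. These carry line fields, so we use the cycles of the cut locus instead.

Describe directions at $\mu$ by angles. Let $Z(\mu)\subset\mathbb C$ consist of the numbers $\mathrm e^{i(\theta+\theta')}$, where $\theta,\theta'$ are the initial directions of the two segments to a cleave point. Up to a fixed linear isomorphism, these are the traceless parts of the forms in Lemma 5.

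Fix $0\ne\omega\in H^1(M;\mathbb Z_2)$, taking the orientation class $w_1$ on the Klein bottle. Let $\gamma$ be a shortest closed curve with $\omega(\gamma)\ne0$. It is a closed geodesic. Homology will have coefficients in $\mathbb Z_2$.

**Lemma 9.** For almost every $\mu$ in a neighbourhood of $\gamma$, the origin lies in the closed convex hull of $Z(\mu)$. On the Klein bottle it lies in the interior of the convex hull.

*Proof.* A *bigon at $\mu$* is the simple closed curve formed by two distinct segments from $\mu$ with a common endpoint. A subsurface $S$ *carries* $[\gamma]$ if this class lies in the image of $H_1(S)$.

*Step 1. For $\mu$ near $\gamma$, a subsurface that is bounded by a bigon at $\mu$ and carries $[\gamma]$ has angle greater than $\pi$ at $\mu$.*

First let $\mu\in\gamma$, and let $y$ be the opposite point of $\gamma$. The two halves of $\gamma$ are exactly the segments from $\mu$ to $y$. Indeed, any other segment would form with one of the halves a loop with $\omega\ne0$ that is shorter than $\gamma$, or equally long with a corner.

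A separating bigon at $\mu$ therefore does not end at $y$, and it meets $\gamma$ only at $\mu$. So $\gamma$ lies in one of its two sides. The angle of that side contains two opposite directions in its interior, and hence exceeds $\pi$. The other side does not carry $[\gamma]$, because $H_1(M)$ is the direct sum of the images of the two sides.

Now suppose that the claim fails for subsurfaces $S_i$ at points $\mu_i\to\mu\in\gamma$. Pass to a subsequence along which both segments converge. If the limits coincide, the bigons eventually bound thin discs, whose complements have angle close to $2\pi$. Then $S_i$ is the disc, which does not carry $[\gamma]$. If the limits differ, they form a bigon at $\mu$, to which the given bigons are carried by small isotopies. This contradicts the case already treated.

*Step 2. For almost every $\mu$, two pairs of segments from $\mu$ to a common point $z$ cross at $\mu$ if and only if they cross at $z$.* Here two pairs *cross* if their four directions are distinct and alternate on the unit circle.

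Let $u_i,v_i$ be the initial and final velocities of the four segments, parametrized on $[0,1]$. The vectors $(-2u_i,2v_i)$ are supergradients of the semiconcave function $d^2$ at $(\mu,z)$. By (F4), the points of $M\times M$ with a superdifferential of dimension at least three project to a null set of $\mu$. For all other $\mu$, the four vectors lie in an affine plane. Three points on a circle are affinely independent, so this plane projects isomorphically onto both factors. Thus an affine isomorphism sends $u_i$ to $v_i$, and it preserves intersection of chords.

*Step 3. The polygon.* Fix $\mu$ as in Steps 1 and 2. Cut $M$ along the graph $\Gamma$ of (F3), after suppressing vertices of degree two. This gives a polygon containing $\mu$. Since $\chi(\Gamma)=-1$, the graph is a figure eight, a dumbbell or a theta graph. Up to relabelling, the sides of the polygon are glued by one of the words
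$$aabb,\quad abab^{-1},\quad aba^{-1}b^{-1},\quad aacbbc^{-1},\quad abca^{-1}b^{-1}c^{-1},\quad abca^{-1}cb .$$

Every boundary point $p$ of the polygon is reached by a segment from $\mu$, namely by a limit of segments to interior points. These segments are disjoint except at their ends. Hence the directions of those ending at $p$ span an arc $[\theta^-(p),\theta^+(p)]$, and these arcs tile the circle in the order of the boundary. If the two extreme segments to $p$ differ, they bound a disc. Its complement carries $[\gamma]$, so Step 1 gives
$$\theta^+(p)-\theta^-(p)<\pi. \tag{5}$$

By (F1), cleave points are dense in $\Gamma$. At a cleave point inside an edge, one segment arrives from each side. Let cleave points tend to $z\in\Gamma$ along one branch of $\Gamma$ at $z$. Their two segments converge to extreme segments, which we call the *limit pair* of the branch. These two are neighbours among the segments arriving at $z$. By Step 2, limit pairs at the same point $z$ therefore never cross at $\mu$.

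Lift the angles monotonically to $\mathbb R$, and consider $\theta+\theta'$ at the cleave points of one edge. This sum has one-sided limits everywhere. At an interior point they differ by less than $\pi$. Indeed, if the two sides are glued in opposite senses, the jump is the difference of two arc lengths (5). If they are glued in the same sense, it is their sum, but one summand vanishes, since otherwise the two limit pairs would cross.

*Step 4. The six words.* Suppose that $0$ is not interior to the convex hull of $Z(\mu)$. After a rotation, all sums $\theta+\theta'$ lie in the *windows* $[2\pi n,2\pi n+\pi]$, $n\in\mathbb Z$. By Step 3, the sums along one edge, including their two end values, lie in a single window.

Let side $i$ run from corner $i$ to corner $i+1$, and let $[\theta_i^-,\theta_i^+]$ be the arc of corner $i$. Indices are continued periodically, adding $2\pi$ in each round. We write $\theta_i$ when $\theta_i^-=\theta_i^+$.

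*The words $aabb$ and $aacbbc^{-1}$.* The segments $\theta_1^+$ and $\theta_3^-$ bound a Möbius band, and the letters $bb$ give a second one. Their cores are disjoint, so they represent the two classes with $w_1\ne0$. We may thus assume that the first band carries $[\gamma]$, whence $\theta_3^--\theta_1^+>\pi$. The end pairs of $a$ are $(\theta_1^+,\theta_2^+)$ and $(\theta_2^-,\theta_3^-)$. They do not cross, so $\theta_2^-=\theta_2^+$. Then the end values of $a$ differ by more than $\pi$, which is impossible.

*The word $abab^{-1}$.* The end pairs $(\theta_1^+,\theta_3^+)$ and $(\theta_2^-,\theta_4^-)$ of $a$ belong to the only vertex and cross. This is impossible.

*The word $abca^{-1}b^{-1}c^{-1}$.* The end pairs are $(\theta_i^+,\theta_{i+4}^-)$. The pairs containing $\theta_i^-$ and $\theta_i^+$ cross unless $\theta_i^-=\theta_i^+$. So the edge formed by sides $i$ and $i+3$ has end values $s_i=\theta_i+\theta_{i+4}$ and $s_i'=\theta_{i+1}+\theta_{i+3}$. Its window number $n_i$ is nondecreasing in $i$, and $n_{i+3}=n_i+1$. After shifting indices we have $n_1=n_3$. This contradicts
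$$(s_3-s_1)+(s_3'-s_1')=2\pi-(\theta_5-\theta_3)+(\theta_6-\theta_2)>2\pi .$$

*The word $abca^{-1}cb$.* The end pairs are as follows.

| edge | first vertex | second vertex |
|---|---|---|
| $a$ | $(\theta_1^+,\theta_5^-)$ | $(\theta_2^-,\theta_4^+)$ |
| $b$ | $(\theta_3^-,\theta_7^-)$ | $(\theta_2^+,\theta_6^+)$ |
| $c$ | $(\theta_3^+,\theta_5^+)$ | $(\theta_4^-,\theta_6^-)$ |

Absence of crossings forces $\theta_i^-=\theta_i^+$ for $i=1,2,4,5$. Denote the sums in the table by $a_1,a_2,b_1,b_2,c_1,c_2$. By (5), $c_1-b_1<\pi$ and $b_2-c_2<\pi$, so $b$ and $c$ share a window. Since $c_1>a_1$, it is not lower than the window of $a$. It is not the same, because
$$(b_1-a_1)+(c_2-a_2)=2\pi-(\theta_5-\theta_3^-)+(\theta_6^--\theta_2)>2\pi .$$
It is not higher, because
$$(c_1-a_1)+(b_2-a_2)=(\theta_3^+-\theta_1)+(\theta_6^+-\theta_4)<2\pi .$$
So this word is impossible too.

*The word $aba^{-1}b^{-1}$.* Only this word remains, and $M$ is a torus. The end pairs are $(\theta_i^+,\theta_{i+3}^-)$, and again $\theta_i^-=\theta_i^+$. The end values are $\theta_1+\theta_4$, $\theta_2+\theta_3$ for $a$ and $\theta_2+\theta_5$, $\theta_3+\theta_4$ for $b$. The two averages lie in windows and differ by $\pi$. Hence they are endpoints of windows, and each end value equals its average. So the closure of $Z(\mu)$ contains $1$ and $-1$. ∎

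*Proof of Theorem 8.* We need a pair satisfying (3) whose form has traceless part zero.

On a Klein bottle, take $\mu$ from Lemma 9. The origin is interior to the convex hull of the traceless parts of finitely many block forms $B_j$. For small $\rho$ the same holds for the $B_j^*$, and we are done.

On a flat torus, $Z(\mu)$ is finite, because the differences $u_1-u_2$ are lattice vectors of bounded length. So its convex hull is closed. In Lemma 5, $B_t-B$ is then a multiple of $|x|^2$, and Lemma 9 again suffices.

Finally, let the torus have curvature $K\not\equiv0$. If $K$ vanished near every shortest curve $\gamma$, their nearby parallels would be shortest curves too. The union of these curves would then be open and closed, and $M$ would be flat. So we can choose $\gamma$ and $\mu$ in Lemma 9 with $K(\mu)\ne0$.

For a unit vector $u$ and a small fixed $s$, the measure $P_u=\delta_{\exp_\mu su}+\delta_{\exp_\mu(-su)}$ satisfies
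$$f_{P_u}(x)=q_u(x)+O(|x|^3),\qquad q_u(x)=2|x|^2-\big(\tfrac23K(\mu)s^2+O(s^3)\big)\langle u^\perp,x\rangle^2 .$$
As $u$ turns, the traceless part of $q_u$ takes every direction and stays away from zero.

Given $\eta>0$, Lemma 9 provides a convex combination $(Q,\bar B)$ of finitely many pairs $(Q_j^*,B_j^*)$ whose traceless part is at most $\eta$ for all small $\rho$. Choose $u$ and $0\le\sigma=O(\eta)$ such that $\bar B-\sigma q_u$ has traceless part zero. Passing to $(Q+\sigma P_u,\bar B-\sigma q_u)$ changes the trace by $O(\eta)$. It changes the error in (3) by $O(\eta)(\psi|x|^2+|x|^3)=O(\eta)\psi|x|^2$. So (3) holds if we first choose $\eta$ small, and then $r$ and $\rho$. ∎

## 6 No Third Direction on Thin Ellipsoids

Let $m\ge3$ and $0<\varepsilon\le10^{-8}$. Consider
$$E=\{p=(\xi,\zeta)\in\mathbb R^{m-1}\times\mathbb R^2:\ |\xi|^2+\varepsilon^{-2}|\zeta|^2=1\}$$
with its induced metric $g_E$. This example is suggested by the cut loci of ellipsoids described by Itoh and Kiyohara (2010), but we do not use their results.

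**Theorem 10.** There is a $C^2$-neighbourhood of $g_E$ such that the following hold for every smooth metric in it, every random variable $X$ and every mean $\mu$ of $X$.

(i) The set of $x\in T_\mu E$ with $e(\exp_\mu tx)=o(t^2)$ as $t\downarrow0$ has Hausdorff dimension at most two. In particular, $X$ is not $r$-smeary in three or more directions for any $r$.

(ii) Let $t_n\to0$ and $\sqrt n\,t_n\to\infty$. The support of every subsequential limit law of $\hat x_n/t_n$ has Hausdorff dimension at most two.

Put $A(\xi,\zeta)=(\xi,\varepsilon^{-2}\zeta)$ and $N(p)=|Ap|$. On $E$ we have $N\ge1$ and $1-|\xi|^2\le\varepsilon^2N^2$. A $g_E$-geodesic $\gamma:[0,1]\to E$ satisfies
$$\gamma''=-\lambda A\gamma,\qquad \lambda=\langle A\gamma',\gamma'\rangle/N(\gamma)^2 .$$
For $V\in H^1([0,1],\mathbb R^{m+1})$ define
$$I(V)=\int_0^1\big(|V'|^2-\lambda\langle AV,V\rangle\big)\,dt .$$
By the Gauss equation, $I$ restricts to the index form on tangent fields. If instead $\gamma+V$ is a path in $E$ with the same endpoints as $\gamma$, then $2\langle A\gamma,V\rangle=-\langle AV,V\rangle$. Integration by parts then gives
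$$\int|\gamma'+V'|^2-\int|\gamma'|^2=I(V). \tag{6}$$

**Lemma 11.** Let $\gamma$ be a $g_E$-segment of length $L$ starting at $p$. If $V=(U,W)$ satisfies $V(1)=0$ and $W(0)=0$, then
$$I(V)\ge(1-9\varepsilon^2)\int|U'|^2-\frac{10L}{N(p)}|U(0)|^2 .$$

*Proof.* We first show that
$$\int\lambda f^2\le\varepsilon^2\int f'^2\quad\text{for }f\in H_0^1[0,1]. \tag{7}$$
The two components of $\zeta(t)$ solve $f''+\varepsilon^{-2}\lambda f=0$. If they are linearly independent, every solution has the form $\langle\zeta,v\rangle$. A nontrivial solution cannot have two zeros in $(0,1)$. Otherwise, reflecting $\gamma$ between them in the hyperplane $\langle\zeta,v\rangle=0$ would give a shortest path with a corner. Sturm's theory now gives (7). If the components are dependent, there is a unit vector $v$ with $\langle\zeta,v\rangle\equiv0$. Then $(0,fv)$ is a tangent field, and (7) expresses nonnegativity of the index form.

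By (7), the contribution of $W$ to $I(V)$ is nonnegative. Put $\tau=\min\{1,\varepsilon^2N(p)/(2L)\}$. The function $N(\gamma)$ is $L\varepsilon^{-2}$-Lipschitz, so on $[0,\tau]$ we have $N(\gamma)\ge N(p)/2$ and $\lambda\le\varepsilon^2/\tau^2$. For a component $f$ of $U$, apply (7) to $f-f(0)(1-t/\tau)_+$. This yields
$$\int\lambda f^2\le4\varepsilon^2\int f'^2+\frac{5\varepsilon^2}{\tau}f(0)^2\le9\varepsilon^2\int f'^2+\frac{10L}{N(p)}f(0)^2,$$
where we used $f(0)^2\le\int f'^2$. ∎

**Lemma 12.** For every smooth metric in a $C^2$-neighbourhood of $g_E$, every $X$ and every mean $\mu$, all $p,q$ sufficiently close to $\mu$ with $\zeta(p)=\zeta(q)$ satisfy
$$\sqrt{e(p)}+\sqrt{e(q)}\ge d(p,q)/2 .$$

*Proof.* Let $u_p(y)$ be a shortest vector with $\exp_pu_p(y)=y$, chosen measurably in $y$. Write $q=\exp_p(sv)$ with $s=d(p,q)$ and $|v|=1$. Put $\Delta(y)=u_p(y)-Pu_q(y)$, where $P$ is parallel transport from $q$ to $p$, and
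$$h(p,y)=1-9\varepsilon^2-10\,d(p,y)/N(p).$$

*Step 1.* Let $\eta=1/(200m)$. We claim that for metrics $C^2$-close to $g_E$, for small $s$ with $\zeta(p)=\zeta(q)$, and for all $y$,
$$\langle\Delta,v\rangle\ge(h-\eta)s-\eta|\Delta| . \tag{8}$$
Otherwise there are counterexamples with metrics tending to $g_E$ and with $s\to0$. Along a subsequence all points converge, and $v$ tends to a tangent vector in $\mathbb R^{m-1}\times0$. The segments from $p$ and $q$ to $y$ tend to $g_E$-segments $\gamma$ and $\gamma+V$ with the same endpoints.

If $V\ne0$, then (6) and Lemma 11 give $U=0$. Thus $\Delta$ tends to a nonzero vector orthogonal to the limit of $v$, and (8) eventually holds.

If $V=0$, divide the difference of the two segments by $s+|\Delta|$. The geodesic flows converge in $C^1$, so a subsequence tends to a Jacobi field $J$ along $\gamma$ with
$$J(1)=0,\qquad J(0)=\alpha v,\qquad\nabla J(0)=-\lim\frac{\Delta}{s+|\Delta|},\qquad\alpha=\lim\frac s{s+|\Delta|}.$$
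We have $I(J)=-\langle\nabla J(0),J(0)\rangle$. For $\alpha>0$, Lemma 11 gives $-\langle\nabla J(0),v\rangle\ge h\alpha$. For $\alpha=0$ it shows that the $\mathbb R^{m-1}$-part of $J$ vanishes, so the same inequality holds. The right side of (8), divided by $s+|\Delta|$, tends to $h\alpha-\eta$. Again (8) eventually holds, a contradiction.

*Step 2.* We show that $\sqrt{F(\mu)}\le0.04\,N(\mu)$. Join $(\xi,\zeta)$ to $(\xi',\zeta')$ by moving $\xi$ along a straight line with the direction of $\zeta$ fixed, and then rotating $\zeta$. Along the first part $|\zeta|$ is concave, so this path has length at most $|\xi-\xi'|+(2+\pi)\varepsilon$. For nearby metrics, $d$ therefore differs from $|\xi-\xi'|$ by at most $6\varepsilon$, and $d^2$ from $|\xi-\xi'|^2$ by at most $25\varepsilon$.

Let $\bar\xi=\mathbb E\,\xi(X)$ and $\sigma^2=\mathbb E|\xi(X)-\bar\xi|^2\le1-|\bar\xi|^2$. Then $F$ differs from $|\xi-\bar\xi|^2+\sigma^2$ by at most $25\varepsilon$. Hence $F(\mu)\le\sigma^2+25\varepsilon$ and $|\xi(\mu)-\bar\xi|^2\le50\varepsilon$. It follows that
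$$F(\mu)\le1-|\xi(\mu)|^2+2\sqrt{50\varepsilon}+25\varepsilon\le16\sqrt\varepsilon\,N(\mu)^2,$$
as claimed. By continuity, $\mathbb E\,h(p,X)\ge0.55$ for $p$ near $\mu$.

*Step 3.* We may assume that the metric has positive curvature. By Toponogov's theorem,
$$D_p(w):=|x-u_p(X)|^2-d(w,X)^2\ge0\quad\text{for }w=\exp_px .$$
Put $\bar u_p=\mathbb E\,u_p(X)$. Taking $x=\bar u_p$ gives $|\bar u_p|^2\le e(p)$. Therefore
$$0\le\mathbb E D_p(w)\le\big(\sqrt{e(p)}+|x|\big)^2-e(w). \tag{9}$$
In particular, $\sqrt e$ is $1$-Lipschitz.

We may assume $e(p),e(q)\le s^2$, since otherwise the lemma is trivial. For a unit vector $b$ let $w_\pm=\exp_p(\pm sb)$. Then $P\log_qw_\pm=\pm sb-sv+O(s^3)$, so
$$D_p(w_+)-D_p(w_-)-D_q(w_+)+D_q(w_-)=-4s\langle b,\Delta-sv\rangle+O(s^3).$$
By (9), the expectations of the four nonnegative terms $D$ add up to at most $26s^2$. Hence $\mathbb E|\langle b,\Delta\rangle|\le8s$ for small $s$, and $\mathbb E|\Delta|\le8ms$. Taking expectations in (8) now gives
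$$\sqrt{e(p)}+\sqrt{e(q)}\ge|\bar u_p|+|\bar u_q|\ge\mathbb E\langle\Delta,v\rangle\ge(0.55-9m\eta)s\ge s/2 .\qquad∎$$

*Proof of Theorem 10.* Let $t_n\to0$, and let $\Sigma$ be the set of $x\in T_\mu E$ with $e(\exp_\mu t_nx)=o(t_n^2)$. We show that $\Sigma$ has Hausdorff dimension at most two. Since $\sqrt e$ is Lipschitz, we may replace normal coordinates by any smooth chart centred at $\mu$.

If $\xi(\mu)\ne0$, choose a chart whose last two coordinates are $\zeta-\zeta(\mu)$, and let $\Lambda:\mathbb R^m\to\mathbb R^2$ be the projection onto them. If $\xi(\mu)=0$, use the chart $(\xi,\varphi)$ with $\varphi=\arg\zeta-\arg\zeta(\mu)$, and put $\Lambda(\xi,\varphi)=(|\xi|,\varphi)$. In both cases $\Lambda$ is positively homogeneous, and near $\mu$ its level sets are those of $\zeta$.

For $x,x'\in\Sigma$ choose $x''$ with $\Lambda(x'')=\Lambda(x)$ and $|x''-x'|=|\Lambda(x)-\Lambda(x')|$. Apply Lemma 12 to the points with coordinates $t_nx$ and $t_nx''$. Since $\sqrt e$ is Lipschitz, letting $n\to\infty$ gives $|x-x''|\le C|x''-x'|$. Hence
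$$|x-x'|\le(C+1)\,|\Lambda(x)-\Lambda(x')| .$$
So $\Sigma$ is a Lipschitz image of a subset of the plane. This proves (i).

For (ii), work along the given subsequence. Let $x$ lie in the support of the limit law, and let $\eta>0$. The event $|\hat x_n/t_n-x|<\eta$ eventually has probability bounded away from zero. On it, (1) and $F_n(\hat\mu_n)\le F_n(\mu)$ give $e(\hat\mu_n)=O_P(t_n/\sqrt n)=o_P(t_n^2)$. Thus $\limsup\sqrt{e(\exp_\mu t_nx)}/t_n\le\eta$. As $\eta$ was arbitrary, $x\in\Sigma$. ∎

## 7 Shape Spaces

In higher dimensions, symmetry can restore full smeariness. The following covers Kendall's planar shape spaces $\Sigma_2^k\cong\mathbb{CP}^{k-2}$, which appear in the simulations of Tran et al. (2021). The immersion in the proof is constructed as in Takahashi (1966).

**Proposition 13.** If the isometry group of $M$ is transitive with irreducible isotropy representation, then every $\mu\in M$ is the mean of a regular, fully $2$-smeary random variable.

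*Proof.* The integral operator with kernel $d^2$ is compact and self-adjoint. It commutes with isometries and preserves the constant functions. Since $d^2$ is not constant, it has an eigenvalue $\lambda\ne0$ on the functions of mean zero. The eigenspace is finite-dimensional and invariant, so it consists of smooth functions. An orthonormal basis of it defines an equivariant map $\Phi$ from $M$ into a Euclidean sphere. By irreducibility, $\Phi$ is an isometric immersion after rescaling.

For large $C$ the density $C+2\lambda^{-1}\langle\Phi(\cdot),\Phi(\mu)\rangle$ is positive. Add the atom $\delta_\mu$ and normalize. Then $F(p)-F(\mu)$ is a positive multiple of
$$d(p,\mu)^2-|\Phi(p)-\Phi(\mu)|^2 .$$
Images of geodesics lie in a sphere, so their curvature $\kappa$ is bounded away from zero. The displayed difference is therefore positive for $p\ne\mu$, and near $\mu$ it equals $\kappa^2d(p,\mu)^4/12+O(d(p,\mu)^5)$. ∎

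## References

Alberti, G., L. Ambrosio and P. Cannarsa (1992). On the singularities of convex functions. *Manuscripta Math.* 76, 421–435.

Bhattacharya, R. and V. Patrangenaru (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. *Ann. Statist.* 33, 1225–1259.

Eltzner, B. (2022). Geometrical smeariness – a new phenomenon of Fréchet means. *Bernoulli* 28, 239–254.

Eltzner, B. and S. F. Huckemann (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.* 47, 3360–3381.

Hebda, J. J. (1987). Parallel translation of curvature along geodesics. *Trans. Amer. Math. Soc.* 299, 559–572.

Hotz, T. and S. Huckemann (2015). Intrinsic means on the circle: uniqueness, locus and asymptotics. *Ann. Inst. Statist. Math.* 67, 177–193.

Hotz, T., H. Le and A. T. A. Wood (2024). Central limit theorem for intrinsic Fréchet means in smooth compact Riemannian manifolds. *Probab. Theory Related Fields* 189, 1219–1246.

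Huckemann, S. F. and A. Lytchak (2026). Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946.

Itoh, J. and K. Kiyohara (2010). The cut loci on ellipsoids and certain Liouville manifolds. *Asian J. Math.* 14, 257–290.

Itoh, J. and C. Vîlcu (2011). Cut locus structures on graphs. arXiv:1103.1758.

Myers, S. B. (1936). Connections between differential geometry and topology II. *Duke Math. J.* 2, 95–102.

Pal, S. (2026). Sharp support thresholds for smeariness of absolutely continuous measures on spheres. arXiv:2606.02144.

Shiohama, K. and M. Tanaka (1996). Cut loci and distance spheres on Alexandrov surfaces. *Sémin. Congr.* 1, Soc. Math. France, 531–559.

Takahashi, T. (1966). Minimal immersions of Riemannian manifolds. *J. Math. Soc. Japan* 18, 380–385.

Tran, D., B. Eltzner and S. Huckemann (2021). Smeariness begets finite sample smeariness. arXiv:2103.00469.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

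Warner, F. W. (1965). The conjugate locus of a Riemannian manifold. *Amer. J. Math.* 87, 575–604.
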